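# How Much Memory Do Incremental Proximal Methods Need? Sharp Tradeoffs with Stepsize and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incremental proximal method minimizes a convex sum $\sum_{i=1}^m f_i(x)$ over $\Re^n$ while storing a single vector, but it needs a diminishing stepsize. Aggregated and splitting methods can converge linearly with a constant stepsize, but they store about $m$ vectors. We show that such a tradeoff is unavoidable, even for smooth components with condition number at most 4.

First, a stationary proximal method that always has fixed points, all of which yield the solution, must carry at least $(m-1)n$ real numbers. This holds for arbitrary piecewise Lipschitz rules, adaptive positive stepsizes, and any finite number of evaluations per iteration.

Second, let $\epsilon$ be the accuracy and $L=\log_2(1/\epsilon)$, with $L$ at least a large multiple of $\log m$ and $n\ge\log L$. Any randomized method that uses stepsizes at least $\underline\alpha\in[\epsilon,1]$, and retains at most $(1-\delta)(m-1)nL$ bits between evaluations, needs
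$$\Omega\left(\frac{mL^2}{\log m\,\log(2/\underline\alpha)}\right)$$
evaluations, for fixed $\delta>0$. This order is attained with $O(nL)$ bits, while about $m$ stored vectors reduce it to $O(mL)$. When each component also has $n$ local variables, the lower bound $\Omega(mL^2/\log m)$ holds for gradient and proximal evaluations with no restriction on the stepsize.

## 1. INTRODUCTION

Our subject is the problem
$$\text{minimize }\ \sum_{i=1}^m f_i(x)\qquad\text{subject to }\ x\in\Re^n,\tag{1.1}$$
where $m\ge2$ and the convex functions $f_i$ can be accessed only one at a time. The incremental proximal method, analyzed in the survey of Bertsekas [Ber10], selects an index $i_k$ and sets
$$x_{k+1}=\arg\min_x\Big\{f_{i_k}(x)+\frac1{2\alpha_k}\|x-x_k\|^2\Big\}.\tag{1.2}$$
Its storage does not grow with $m$, but with a constant stepsize it generally misses the solution.

The survey describes two ways to remove this kind of error from incremental methods. One may let the stepsize diminish and accept slow convergence, or one may aggregate past information from all the components. These are statements about particular iterations. We ask whether they reflect a limitation of all methods: can some method combine small memory, stepsizes bounded away from zero, and a linear rate? We prove that none can, and we determine how much must be given up.

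Throughout, $\|\cdot\|$ is the Euclidean norm, a prime denotes transposition, and logarithms are to base 2. For an accuracy $\epsilon$ we write $L=\log(1/\epsilon)$. Storing one vector to this accuracy takes about $nL$ bits.

### 1.1 Some Examples Where Memory Is Scarce

**Example 1.1: (Networks Without Local State)** In distributed incremental optimization, a message travels among $m$ nodes, and node $i$ performs proximal steps on $f_i$. If the nodes keep nothing between visits, the message is the entire memory of the method. A similar situation arises in federated learning, where the bias of plain proximal updates can be removed by giving each client a persistent vector (Pathak and Wainwright [PaW20]).

**Example 1.2: (Components with Local Variables)** In two-stage stochastic programming, and in estimation with latent variables, one meets the problem
$$\text{minimize }\ \sum_{i=1}^m f_i(x,y_i)\qquad\text{subject to }\ x,y_1,\ldots,y_m\in\Re^n,\tag{1.3}$$
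where often only the optimal $x$ is wanted. One may keep vectors for every scenario, as in progressive hedging (Rockafellar and Wets [RoW91]). Alternatively, one may recompute $y_i$ whenever scenario $i$ is visited. We will quantify the unavoidable cost of the second choice.

### 1.2 Aggregated and Splitting Methods

The aggregated gradient method of Blatt, Hero, and Gauchman [BHG07] stores one gradient per component. Proximal counterparts were given by Bertsekas [Ber15] and Defazio [Def16]. The splitting methods of Lions and Mercier [LiM79], applied in a product space, also keep one vector per component.

For problem (1.1) with gradient evaluations, this storage is unnecessary, since gradients at a common point can be accumulated in one vector (see Johnson and Zhang [JoZ13]). Proximal evaluations are different. To make the proximal step on $f_i$ end at the solution $x^*$, one must start it at $x^*+\alpha\nabla f_i(x^*)$, and this point depends on $i$. Our lower bounds turn this observation into an information requirement.

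### 1.3 Known Lower Bounds

The closest earlier work concerns *minimal lifting*. Ryu [Ryu20] showed that Douglas–Rachford splitting has no three-operator analog that stores a single vector. Malitsky and Tam [MaT23] showed that $m-1$ vectors are necessary and sufficient for $m$ monotone operators. Their result concerns stationary schemes that form fixed linear combinations and evaluate each resolvent once per iteration. Morin, Banert, and Giselsson [MBG24] extended it to schemes with forward steps. These arguments are algebraic. They do not cover line searches, nonlinear extrapolation, or time-varying methods, and they give no bound on running time.

The oracle lower bounds of Woodworth and Srebro [WoS16] for finite sums cover arbitrary methods, but do not involve memory. Tradeoffs between memory and oracle calls for a single nondifferentiable function were proved by Marsden, Sharan, Sidford, and Valiant [MSS22], and strengthened in [BZJ23] and [ChP23]. There the issue is how memory grows with the dimension. Chen, Papadimitriou, and Peng [CPP22] proved that memory must grow with the number of tasks in a model of continual learning.

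We borrow three proof ideas:

- information hidden at nested scales, as in Nemirovski and Yudin [NeY83];
- division of a computation into short blocks, as in Borodin and Cook [BoC82];
- counting by compression, as in Gennaro and Trevisan [GeT00].

The resulting choice between storing and recomputing resembles the one for memory-hard functions [ACP17].

In Section 2 we define the model and analyze two methods, one with large memory and one with small memory. In Section 3 we construct the difficult problems. In Section 4 we extend the bound of $m-1$ vectors to nonlinear stationary methods with any finite number of evaluations per iteration. Section 5 contains the main result, which applies to nonstationary and randomized methods. Section 6 gives some consequences.

## 2. INCREMENTAL METHODS WITH LIMITED MEMORY

We use a very favorable class of problems. Our lower bounds therefore apply to methods for any larger class, including classes of nondifferentiable problems.

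**Assumption 2.1:** Each $f_i$ is differentiable and strongly convex with modulus $1/2$. Its gradient is Lipschitz continuous with constant 2, and $\|\nabla f_i(0)\|\le1$.

We denote by $x^*$ the optimal $x$. We denote by $z$ the argument of $f_i$, so that $z=x$ in problem (1.1) and $z=(x,y)$ in problem (1.3).

An *evaluation* is specified by an index $i$, a vector $v$, and a stepsize $\alpha\ge0$. Its *answer* is the triple $\big(z,f_i(z),\nabla f_i(z)\big)$, where $z$ is the unique solution of
$$z+\alpha\nabla f_i(z)=v.\tag{2.1}$$
For $\alpha>0$ this is a proximal step from $v$. For $\alpha=0$ it is a gradient evaluation at $v$. We consider two cases.

**Case A:** The problem is (1.1), and all stepsizes are at least a given $\underline\alpha\in(0,1]$.

**Case B:** The problem is (1.3), and all stepsizes $\alpha\ge0$ are allowed. To unify the formulas, we set $\underline\alpha=1$ in this case.

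An *$(S,q)$-method* proceeds in iterations, and retains only a string of $S$ bits from one iteration to the next. The initial string is fixed. An iteration may read the current string, the iteration number, and a random seed that is independent of the problem. It makes between 1 and $q$ adaptively chosen evaluations, using unlimited workspace and exact computation. It then writes a new string, or stops and outputs a vector $x$. The rules are arbitrary measurable functions, and may depend on $m$, $n$, and $\epsilon$.

The method *attains accuracy $\epsilon$ with $T$ evaluations* if, for every problem satisfying Assumption 2.1, it makes at most $T$ evaluations and $\|x-x^*\|\le\epsilon$ holds with probability at least $1/2$.

The next two propositions adapt known algorithms, and serve as benchmarks. Their proofs use two standard facts. First, $\nabla f_i(z)-\nabla f_i(\bar z)=H(z-\bar z)$ for some symmetric $H$ with eigenvalues in $[1/2,2]$. Second, a vector of norm at most $r$ in $\Re^n$ can be stored with error $\rho\le r$ in $n\log(r/\rho)+O(n)$ bits.

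**Proposition 2.1: (Large Memory)** Let $L\ge\log m$. Accuracy $\epsilon$ is attained by a deterministic method with $q=m$ and the following resources.

(a) In Case A, $S=(m-1)n\big(L+O(\log m)\big)$ and $T=O(m^2L)$.

(b) In Case A, $S=mn\big(L+O(\log m)\big)$ and $T=O(mL)$.

(c) In Case B, $S=(m+1)n\big(L+O(\log m)\big)$ and $T=O(mL)$.

**Proof:** For (a) let $p=\gamma=m-1$ and $f_0=f_m$. For (b) let $p=m$, $\gamma=1$, and $f_0=0$. We use the Peaceman–Rachford iteration in the product space of [Cam22] and [CKC23]. Given $s=(s_1,\ldots,s_p)$, let
$$x=\arg\min_\xi\Big\{f_0(\xi)+\frac1{2\gamma}\sum_{i=1}^p\|\xi-s_i\|^2\Big\}.$$
For $i\le p$, let $z_i$ be the result of the proximal step on $f_i$ from $2x-s_i$ with stepsize $\gamma$, and set
$$s_i^+=2z_i-(2x-s_i).\tag{2.2}$$
Computing $x$ is a proximal step with stepsize $\gamma/p=1$ in (a), and needs no evaluation in (b).

The map $s\mapsto(2x-s_i)_{i\le p}$ is a reflected proximal map, so it is nonexpansive. The reflected proximal map of $f_i$ is a contraction with modulus $(2\gamma-1)/(2\gamma+1)$. Hence (2.2) is a contraction with this modulus.

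At its fixed point, $z_i=x$ and $s_i=x-\gamma\nabla f_i(x)$, while $\gamma\nabla f_0(x)=\sum_i(s_i-x)$. Thus $x=x^*$. Since $\|x^*\|\le2$, the fixed point has norm $O(m^{3/2})$. Start at $s=0$, and round each $s_i$ with error at most $\epsilon/(4m^2)$ after every iteration. Then $O(\gamma L)$ iterations suffice, with the stated memory.

For (c), apply the gradient method with stepsize $1/2$ to $\frac1m\sum_if_i(x,y_i)$, using the squared norm $\|x\|^2+\frac1m\sum_i\|y_i\|^2$. This is a contraction with modulus $3/4$, and we round in the same way. **Q.E.D.**

**Proposition 2.2: (Small Memory)** Let $L\ge\log m$ and $\underline\alpha\ge\epsilon$. In either case, accuracy $\epsilon$ is attained by a randomized method with $q=1$, $S=O(nL)$, and
$$T=O\left(\frac{mL^2}{\log m\,\log(2/\underline\alpha)}\right).$$

**Proof:** Let $F_i=f_i$ in Case A, and $F_i(x)=\min_yf_i(x,y)$ in Case B. Then $F_i$ has the convexity and Lipschitz constants of Assumption 2.1. Moreover $\|\nabla F_i(0)\|\le5$, so $\|x^*\|\le10$.

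We first approximate $\nabla F_i(x)$. In Case A, given an estimate $u$, evaluate $f_i$ at $v=x+\underline\alpha u$ with stepsize $\underline\alpha$, and set $u^+=\nabla f_i(z)$. Then
$$u^+-\nabla f_i(x)=\underline\alpha H(I+\underline\alpha H)^{-1}\big(u-\nabla f_i(x)\big),$$
so the error contracts by the factor $\min\{2/3,2\underline\alpha\}$. In Case B, use gradient steps in $y$. In both cases, for $\|x\|=O(m)$, an error that is a small constant times $\epsilon/m$ is reached with $O\big(L/\log(2/\underline\alpha)\big)$ evaluations and $O(nL)$ bits.

We now use the method of [JoZ13], tuned in the spirit of [HLO18]. An epoch starts at $\bar x$, computes $g=\frac1m\sum_i\nabla F_i(\bar x)$, and performs $256m$ steps
$$x^+=x-\gamma\big(\nabla F_\omega(x)-\nabla F_\omega(\bar x)+g\big),\qquad\gamma=\frac1{64\sqrt m},$$
with independent uniformly distributed indexes $\omega$.

Let $e=\|x-x^*\|$ and $r=\|\bar x-x^*\|$. The direction is an unbiased estimate of the average gradient, and its second moment is at most $8e^2+8r^2$. Therefore
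$$E\big\{\|x^+-x^*\|^2\big\}\le(1-\gamma/2)e^2+8\gamma^2r^2.$$
The mean squared error at the end of the epoch is at most
$$\big(\exp(-2\sqrt m)+16\gamma\big)r^2\le\frac{r^2}{2\sqrt m}.$$
We project the result on the ball of radius 10 and repeat. Thus $O(L/\log m)$ epochs give a root mean square error of at most $\epsilon/4$.

Each step is nonexpansive in $x$. Hence errors of at most $\epsilon/(10^4m)$ per step, from rounding and approximate gradients, add less than $\epsilon/4$ to this bound. Only a constant number of vectors, all of norm $O(m)$, and a few counters are stored. Markov's inequality completes the proof. **Q.E.D.**

## 3. A FAMILY OF DIFFICULT PROBLEMS

Each component will be a small perturbation of $\frac12\|z\|^2$. Near the solution the perturbation is affine. The successive digits of its slope become visible only in successively smaller balls.

Let $N$ be a positive integer or $\infty$, and let $B_1,B_2,\ldots$ be integers, each at least 4. Put
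$$\eta=\frac1{200},\qquad h_0=1,\qquad h_\ell=\frac1{B_1\cdots B_\ell}.$$
For each component $i$ and level $\ell\le N$, choose a *digit* $a_{i\ell}\in\{0,\ldots,B_\ell-1\}^n$, uniformly and independently. Define
$$u_i^\ell=\frac\eta{\sqrt n}\sum_{k=1}^\ell h_ka_{ik},\qquad c^\ell=-\frac1m\sum_{i=1}^mu_i^\ell.$$
Note that $u_i^\ell$ determines $a_{i1},\ldots,a_{i\ell}$. Define centers $w_i^\ell$ and slopes $g_i^\ell$ by
$$w_i^\ell=c^\ell,\quad g_i^\ell=u_i^\ell\qquad\text{in Case A},$$
$$w_i^\ell=(c^\ell,u_i^\ell),\quad g_i^\ell=(u_i^\ell,-u_i^\ell)\qquad\text{in Case B}.$$
Since $\sum_{k>\ell}h_k(B_k-1)\le h_\ell$, we have
$$\|w_i^k-w_i^\ell\|\le2\eta h_\ell,\qquad\|g_i^k-g_i^\ell\|\le2\eta h_\ell,\qquad k\ge\ell.\tag{3.1}$$

Let
$$\chi(r)=\begin{cases}1&\text{if }0\le r\le1/2,\\ 1-8(r-1/2)^2&\text{if }1/2\le r\le3/4,\\ 8(1-r)^2&\text{if }3/4\le r\le1,\\ 0&\text{if }r\ge1,\end{cases}$$
and define
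$$f_i^\ell(z)=\frac12\|z\|^2+\sum_{k=1}^\ell\chi\left(\frac{\|z-w_i^{k-1}\|}{h_{k-1}}\right)(g_i^k-g_i^{k-1})'(z-w_i^{k-1}).\tag{3.2}$$
The components of our problem are $f_i=f_i^N$.

Let $D_{i\ell}$ be the open ball with center $w_i^{\ell-1}$ and radius $h_{\ell-1}$. By (3.1), $D_{i,\ell+1}$ lies in the ball with the same center as $D_{i\ell}$ and half its radius. We say that an evaluation of $f_i$ *reaches level* $\ell$ if the point $z$ in its answer belongs to $D_{i\ell}$.

**Proposition 3.1:** For every choice of digits, the following hold.

(a) The gradient of $f_i-\frac12\|\cdot\|^2$ is Lipschitz continuous with constant $1/4$. Assumption 2.1 is satisfied, and $x^*=c^N$.

(b) An evaluation of $f_i$ reaches level $\ell+1$ if and only if the same evaluation of $f_i^\ell$ produces a point of $D_{i,\ell+1}$. If it does not, the two answers coincide.

(c) If an allowed evaluation $(i,v,\alpha)$ reaches level $\ell$, then $u_i^{\ell-1}$ lies within distance $3h_{\ell-1}/\underline\alpha$ of a point determined by $v$, $\alpha$, and $c^{\ell-1}$.

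**Proof:** (a) The first and second derivatives of $\chi$ are bounded in magnitude by 4 and 16. Hence the Hessian of $\chi(\|z\|)g'z$ has norm at most $24\|g\|$ almost everywhere.

By (3.1), the $k$th term of the sum in (3.2) has Hessian of norm at most $48\eta<1/4$. This Hessian vanishes outside the shell
$$h_{k-1}/2\le\|z-w_i^{k-1}\|\le h_{k-1}.$$
The shells are disjoint, so the Lipschitz bound follows for finite $N$. For $N=\infty$ it follows from the uniform convergence of the series and of its gradient.

All the cutoff factors equal 1 at $w_i^N$, and their gradients vanish there. Thus
$$\nabla f_i(w_i^N)=w_i^N+g_i^N.\tag{3.3}$$
The $x$-parts of these vectors add to zero, and in Case B their $y$-parts vanish. Hence $x^*=c^N$. Also $\|\nabla f_i(0)\|\le\|g_i^N\|+\|w_i^N\|/4\le1$.

(b) The functions $f_i$ and $f_i^\ell$ have equal values and gradients outside $D_{i,\ell+1}$. Equation (2.1) has a unique solution for each of them, and the assertion follows.

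(c) Write $w,g,c,u,h$ for the quantities with level index $\ell-1$. For $z\in D_{i\ell}$, part (a), (3.1), and (3.3) give
$$\|\nabla f_i(z)-z-g\|\le\tfrac14\cdot2h+2\eta h\le h.$$
Together with (2.1), this yields
$$\|v-(1+\alpha)w-\alpha g\|\le(1+2\alpha)h.\tag{3.4}$$
If $\alpha\ge\underline\alpha$, the $x$-part of (3.4) places $u$ within $3h/\underline\alpha$ of $\big(v_x-(1+\alpha)c\big)/\alpha$.

The remaining possibility is Case B with $\alpha<1$. The $y$-part of $(1+\alpha)w+\alpha g$ equals $u$, so (3.4) places $u$ within $3h$ of $v_y$. **Q.E.D.**

Part (c) explains the role of the local variables. A large stepsize requires knowledge of the optimal gradient, while a small one requires knowledge of the optimal $y_i$.

We will use the following count:
$$\text{for }\rho\ge1,\text{ a ball of radius }\rho\sqrt n\text{ in }\Re^n\text{ contains at most }(7\rho)^n\text{ integer points.}\tag{3.5}$$
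Indeed, the unit cubes centered at these points lie in a ball of radius $(\rho+1/2)\sqrt n$. Its volume is at most $\big(\sqrt{2\pi e}\,(\rho+1/2)\big)^n$.

By a *procedure* we mean a deterministic adaptive sequence of allowed evaluations, with no memory restriction. The next proposition is our main estimate. It shows that a short procedure is extremely unlikely to reach a deep level in every component.

**Proposition 3.2:** Let $1\le J<N$ and $B_1=\cdots=B_J=2^b$, and put
$$\lambda=b+\log(8400/\underline\alpha).$$
Consider a procedure that makes at most $t$ evaluations. The probability that it reaches level $J+1$ in all $m$ components is at most
$$2^{\,n\lambda t-(m-1)nJ(b-5)}.$$

**Proof:** Fix all digits of levels above $J$. Let $B=2^b$ and $\Gamma=4200/\underline\alpha$. There are $B^{mnJ}$ equally likely arrays of remaining digits. We assign a code to each array for which the procedure succeeds, and show that the code determines the array.

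Define the *depth* of an evaluation as the largest level $\ell\le J+1$ that it reaches, or 0 if there is none. Call the evaluation a *record* if its depth is positive and exceeds the depths of all earlier evaluations of the same component. The code has three parts.

(1) The sums $\sum_ia_{i\ell}$ for $\ell\le J$. There are at most $(mB)^{nJ}$ possibilities. Together with the fixed digits, these sums determine every $c^\ell$.

(2) The set of times at which records occur and, for each component, the set of depths of its records. There are at most $2^{t+m(J+1)}$ possibilities.

(3) For each record of component $i$ with depth $\ell$, the position of $u_i^{\ell-1}$ in the lexicographically ordered list of its candidates, and also the digit $a_{i\ell}$ if $\ell\le J$.

The candidates in (3) are the points of the lattice $\eta h_{\ell-1}n^{-1/2}\mathbb Z^n$ in the ball given by Prop. 3.1(c). By (3.5), there are at most $\Gamma^n$ of them. Hence, given (2), part (3) has at most $(\Gamma B)^{nt}$ possibilities.

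To decode, we simulate the procedure. Suppose all answers so far have been recovered, so the next evaluation $(i,v,\alpha)$ is known. Part (2) tells us whether it is a record and, if so, its depth $\ell$. Part (3) then gives the digits of component $i$ up to level $\min\{\ell,J\}$.

Now let $k$ be the greatest depth of component $i$ up to and including this evaluation. If $k\le J$, we know $f_i^k$, and by Prop. 3.1(b) it gives the correct answer. If $k=J+1$, we know $f_i$ itself. In both cases the simulation continues. At its end every component has had a record of depth $J+1$, so the whole array has been recovered.

The probability of success is therefore at most
$$B^{-(m-1)nJ}\,m^{nJ}\,2^{m(J+1)}\,(2\Gamma B)^{nt}.$$
The result follows from $m\le2^{m-1}$ and $m(J+1)\le4(m-1)J$. **Q.E.D.**

The second estimate shows that, at levels with a large base, every component must be consulted before the others can advance.

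**Proposition 3.3:** Let $N$ be finite, and consider a procedure that makes at most $T$ evaluations and outputs a vector.

(a) Fix $i$ and $1\le\ell<N$. The probability that some component $j\ne i$ reaches level $\ell+1$, while component $i$ has not yet reached level $\ell$, is at most $T(1400m/B_\ell)^n$.

(b) The probability that no evaluation reaches level $N$, and yet the output is within $h_N$ of $x^*$, is at most $(1400m/B_N)^n$.

**Proof:** Condition on all digits except $a_{i\ell}$. Then $c^\ell$ equals a fixed vector minus $\eta h_\ell a_{i\ell}/(m\sqrt n)$. By (3.5), every fixed $x$ satisfies
$$\text{Prob}\big(\|x-c^\ell\|\le h_\ell\big)\le(1400m/B_\ell)^n.\tag{3.6}$$

(a) Consider an auxiliary run of at most $T$ evaluations, in which $f_i$ is replaced by $f_i^{\ell-1}$ and every other $f_j$ by $f_j^\ell$. This run does not depend on $a_{i\ell}$.

Suppose the event in question occurs. By Prop. 3.1(b), the two runs agree before its first occurrence, and at that evaluation the auxiliary run also produces a point of $D_{j,\ell+1}$. The $x$-part of this point is within $h_\ell$ of $c^\ell$. We apply (3.6) to each of the at most $T$ auxiliary points.

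(b) If level $N$ is never reached, the output is the same as for the functions $f_j^{N-1}$. That output does not depend on the digits of level $N$, so (3.6) applies with $\ell=N$. **Q.E.D.**

## 4. A LOWER BOUND FOR STATIONARY METHODS

In this section we consider problem (1.1), and measure memory in real numbers.

A *stationary method* has a state $s\in\Re^d$ and repeats the same deterministic iteration. Within an iteration, the *history* consists of $s$ and the answers received so far. Based on the history, the method either ends the iteration or selects an evaluation $(i,v,\alpha)$ with $\alpha>0$. An iteration ends after finitely many evaluations. The next state and the current output are arbitrary functions of the final history.

We impose no uniform bound on the number of evaluations, and no positive lower bound on the stepsizes. We need only a condition that prevents packing several real numbers into one.

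**Assumption 4.1:** For each $t$, the set of histories containing $t$ answers is a countable union of *pieces*. On each piece, the decision to end the iteration and the index $i$ are constant, while $v$ and $\alpha$ are Lipschitz continuous.

This covers rules built from arithmetic operations, square roots, and comparisons, and thus the usual line searches and nonlinear extrapolations.

Following the notion of fixed-point encoding in [Ryu20], we call the method *exact* if, for every problem satisfying Assumption 2.1, the iteration has a fixed point and its output at every fixed point is $x^*$.

**Proposition 4.1:** An exact stationary method satisfying Assumption 4.1 has $d\ge(m-1)n$. This bound is attained.

**Proof:** The bound is attained by iteration (2.2) with $p=m-1$ and no rounding.

Suppose that $d<(m-1)n$. Use the problems of Section 3 with $N=\infty$ and all bases equal to $2^b$, where $b$ is so large that
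$$(m-1)n(b-5)>bd.\tag{4.1}$$
Call a state *complete* if the iteration started from it includes, for every $i$, an evaluation of $f_i$ that produces $z=x^*$. We first show that, with probability 1, no state is complete.

Fix a positive integer $k$ and a sequence of $t$ pieces, one for each evaluation. Extend the corresponding rules for $v$ and $\alpha$ to Lipschitz functions of all histories. Project the value of $v$ on the ball of radius $k$, and the value of $\alpha$ on $[1/k,k]$. For each $s$, this defines a procedure $P_s$ with $t$ evaluations, allowed in Case A with $\underline\alpha=1/k$.

If $z$ and $\bar z$ solve (2.1) for $(v,\alpha)$ and $(\bar v,\bar\alpha)$, nonexpansiveness of the proximal map gives
$$\|z-\bar z\|\le\|v-\bar v\|+|\alpha-\bar\alpha|\,\|\nabla f_i(\bar z)\|.$$
Thus answers are Lipschitz continuous in $(v,\alpha)$ over the bounded range above, uniformly over our problems. By induction, all points produced by $P_s$ are Lipschitz continuous in $s$, with a constant $\Lambda\ge1$ independent of the digits.

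For any $J$, cover the ball $\|s\|\le k$ by a net of mesh $h_J/(2\Lambda)$. It has at most $C2^{bJd}$ points, where $C$ does not depend on $J$. Suppose that for some $s$ in the ball, $P_s$ produces $x^*$ in every component. By (3.1), the procedure at a nearest net point then reaches level $J+1$ in every component. By Prop. 3.2, this has probability at most
$$C\,2^{\,bJd+n\lambda t-(m-1)nJ(b-5)},$$
which tends to 0 as $J\to\infty$ by (4.1).

Every actual iteration coincides with such a procedure $P_s$, for some $k\ge\|s\|$ and some sequence of pieces. There are countably many choices of these. Hence, with probability 1, no state is complete.

Fix a problem with no complete state, and let $s$ be a fixed point of the iteration. Its output is $x^*$. For some $i$, none of the finitely many evaluations of $f_i$ produces $x^*$. Choose $r\in(0,1)$ smaller than the distance from $x^*$ to each point they produce. Add to $f_i$ the function
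$$\chi\big(\|x-x^*\|/r\big)\,e'(x-x^*),\qquad 0<\|e\|\le\eta r.$$
By the estimates in the proof of Prop. 3.1(a), Assumption 2.1 still holds.

All answers in the iteration are unchanged, so $s$ is still a fixed point with output $x^*$. But the new cost has gradient $e\ne0$ at $x^*$. This contradicts exactness. **Q.E.D.**

Thus extra evaluations and nonlinear operations cannot save even one real number. A method with less memory can still converge, but only by giving up the fixed-point property, for example through stepsizes that tend to zero or inner loops that grow without bound. We now determine what this costs.

## 5. A LOWER BOUND FOR GENERAL RANDOMIZED METHODS

We return to the $(S,q)$-methods of Section 2, for which neither stationarity nor continuity is assumed.

**Proposition 5.1:** For every $\delta\in(0,1)$ there are positive constants $c_\delta$ and $C_\delta$ with the following property. Let $m\ge2$, $n\ge1$, and $L\ge C_\delta\log m$. Suppose that an $(S,q)$-method attains accuracy $\epsilon$ with $T$ evaluations, in Case A or Case B.

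(a) If
$$S\le(1-\delta)(m-1)nL,\qquad q\le\max\left\{1,\frac{c_\delta\,mL}{\log(2/\underline\alpha)}\right\},\tag{5.1}$$
then
$$T\ge\frac{c_\delta\,mL^2}{\big(\log m+\frac1n\log L\big)\log(2/\underline\alpha)}.\tag{5.2}$$

(b) Regardless of $S$ and $q$, we have $T\ge c_\delta\,mL/\log(2/\underline\alpha)$.

**Proof:** We may assume that $T\le mL^2$. We use the problems of Section 3 with two kinds of levels. The first $J$ levels contain more information than the method can store. The remaining levels force it to use this information many times.

*Choice of parameters.* Let
$$b=\left\lceil\frac{20}\delta\right\rceil,\qquad J=\left\lceil\frac{(1-\delta/4)L}b\right\rceil,$$
$$\bar b=\left\lceil\log(1400m)+\frac1n\log(10m^2L^3)\right\rceil,\qquad N=J+\left\lfloor\frac{L-Jb}{\bar b}\right\rfloor.$$
Take $B_\ell=2^b$ for $\ell\le J$, and $B_\ell=2^{\bar b}$ for $\ell>J$.

For $C_\delta$ sufficiently large we have $b+2\bar b\le\delta L/8$. It follows that
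$$N\le L,\qquad h_N\ge\epsilon,\qquad N-J-1\ge\frac{\delta L}{8\bar b}\ge2.\tag{5.3}$$
We also have
$$J(b-5)\ge(1-\delta/4)^2L\ge(1-\delta/2)L.\tag{5.4}$$
With $\lambda$ as in Prop. 3.2, put
$$W=\frac{\delta(m-1)L}{8\lambda},\qquad t=\lfloor2W\rfloor.$$
Since $\lambda$ is at most a $\delta$-dependent multiple of $\log(2/\underline\alpha)$, we can choose $c_\delta$ so that (5.1) implies $q\le\max\{1,W\}$.

By averaging, we can fix the seed so that the method succeeds with probability at least $1/2$ over the digits. The method is now deterministic.

*Three unlikely events.* Assume (5.1). Each memory string and each iteration number up to $T$ define a procedure: run the method from there for at most $t$ evaluations. Let $E_1$ be the event that at least one of these procedures reaches level $J+1$ in every component. By Prop. 3.2 and (5.4),
$$\text{Prob}(E_1)\le T\,2^{\,S+n\lambda t-(1-\delta/2)(m-1)nL}\le mL^2\,2^{-\delta(m-1)nL/4}\le\frac1{10},$$
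provided $C_\delta$ is large enough. This bound covers all memory strings at once, so it does not matter how the actual string depends on the problem.

Let $E_2$ be the event that, in the actual run, the event of Prop. 3.3(a) occurs for some $i$ and some $\ell$ with $J<\ell<N$. Since
$$(1400m/2^{\bar b})^n\le\frac1{10m^2L^3},$$
we have $\text{Prob}(E_2)\le mNT/(10m^2L^3)\le1/10$.

Let $E_3$ be the event of Prop. 3.3(b). Its probability is also at most $1/10$.

There is therefore a choice of digits for which the method succeeds and none of $E_1,E_2,E_3$ occurs. Fix such a choice.

*Counting evaluations.* Let $\sigma_\ell$ be the index of the first evaluation that reaches level $\ell$. Since $h_N\ge\epsilon$ and $E_3$ does not occur, $\sigma_N$ exists and is at most $T$.

Let $J<\ell<N$. We claim that every component $i$ first reaches level $\ell$ during the interval $[\sigma_\ell,\sigma_{\ell+1}]$. It cannot do so earlier, by the definition of $\sigma_\ell$. If evaluation $\sigma_{\ell+1}$ concerns $f_i$, the claim follows because the balls are nested. Otherwise it follows because $E_2$ does not occur.

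In particular, all $m$ components reach level $J+1$ during this interval, and $\sigma_{\ell+1}-\sigma_\ell\ge1$.

The iteration containing evaluation $\sigma_\ell$ begins at some evaluation $\tau$ with $\sigma_\ell-q+1\le\tau\le\sigma_\ell$. Since $E_1$ does not occur, the $t$ evaluations starting at $\tau$ do not reach level $J+1$ in all components. Hence $\sigma_{\ell+1}\ge\tau+t$, and
$$\sigma_{\ell+1}-\sigma_\ell\ge\max\{1,\,2W-q\}\ge W.$$
Adding over $\ell$ and using (5.3), we obtain
$$T\ge(N-J-1)W\ge\frac{\delta^2(m-1)L^2}{64\,\lambda\,\bar b}.$$
Since $\bar b\le18\big(\log m+\frac1n\log L\big)$, this proves (a).

For (b), define $E_1$ using only the initial string and the first iteration. Its probability is at most $1/10$ for any $S$ and $q$. As before, there is a successful run that avoids the three events and reaches level $J+1$ in every component. This run has more than $t$ evaluations, so $T\ge2W$. **Q.E.D.**

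To compare with Section 2, let $\underline\alpha=1$, $q\le m$, and $n\ge\log L$, and let $L$ be a sufficiently large multiple of $\log m$. For a suitable absolute constant $C$, the optimal number of evaluations in both Cases A and B is as follows. The constants in the first row depend on $\delta$.

| Memory in bits | Optimal number of evaluations |
|---|---|
| $CnL\le S\le(1-\delta)(m-1)nL$ | $\Theta(mL^2/\log m)$ |
| $S\ge(m+1)n(L+C\log m)$ | $\Theta(mL)$ |

For large $m$, storing 99 percent of the $m$ vectors is thus no better, up to a constant factor, than storing a bounded number of them.

In Case A the threshold is sharp for every $m$ and $n$. Fix $m$, $n$, and $\underline\alpha$, take $q=m$, and let $\epsilon\to0$. With $(1+\delta)(m-1)nL$ bits, $O(L)$ evaluations suffice by Prop. 2.1(a). With $(1-\delta)(m-1)nL$ bits, $\Omega(L^2/\log L)$ evaluations are necessary by (5.2).

## 6. SOME APPLICATIONS

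In this section we assume that $L\ge C_\delta\log m$ and $n\ge\log L$.

### 6.1 How Fast Must the Stepsize Diminish?

Consider a method for problem (1.1) that retains at most $(1-\delta)(m-1)nL$ bits between evaluations. Suppose it matches the linear rate of splitting methods, so that $T\le AmL$ for some constant $A$. Then (5.2) gives
$$\underline\alpha\le2\,\epsilon^{\,c_\delta/(2A\log m)}.$$
For fixed $m$, its stepsizes must therefore become as small as a power of the target accuracy. In particular, stepsizes bounded below by an inverse polynomial in the evaluation count cannot give a linear rate, however the answers are combined. Conversely, Prop. 2.2 with $\underline\alpha=\epsilon$ gives a linear rate using $O(nL)$ bits.

In the network of Example 1.1, with nodes that retain nothing between evaluations, this leaves three choices: a message about as long as $m-1$ vectors, stepsizes as small as a power of $\epsilon$, or a sublinear rate.

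### 6.2 Warm Starts in Problems with Local Variables

Nested methods for problem (1.3) solve for $y_i$ in an inner loop. Starting this loop from the previous value of $y_i$ is a familiar way to save a logarithmic factor; see Arbel and Mairal [ArM22] for the related bilevel setting.

Case B of Prop. 5.1 shows that the storage behind this saving is necessary. If memory is limited as in (5.1), the worst-case number of gradient and proximal evaluations exceeds that of Prop. 2.1(c) by a factor of order at least $L/\log m$. Compression of the warm starts, adaptive sampling, momentum, and stepsize selection cannot avoid this.

Here a proximal evaluation uses one scalar stepsize for $(x,y)$. Exact minimization over $y$ is a stronger operation, which reduces the problem to the form (1.1).

## 7. CONCLUSIONS

We have shown that the choice among aggregation, vanishing stepsizes, and slow convergence is inherent in proximal access to a sum. Under the assumptions of Sections 4 and 5, the same threshold of $m-1$ vectors governs the existence of exact stationary methods and the possibility of a linear rate with stepsizes bounded away from zero. For problems with local variables, a memory requirement of the same order holds for all stepsizes, and for gradient methods as well.

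The stepsize restriction in Case A cannot be dropped for the smooth problems considered here, as Prop. 2.2 shows. We do not know whether it can be dropped for nondifferentiable problems on which splitting methods converge linearly. Nor have we determined how the cost of limited memory grows with the condition number.
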